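# Phase Balancing of Heterogeneous Gain Systems With a Majority of Negative Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of $N$ all-to-all coupled agents need a positive controller gain for the Kuramoto-type steering law to reach a balanced formation from almost every initial condition. A negative gain makes an agent work against balancing. Jain and Ghose allow up to half of the gains to be zero. We show that at least $N/2$ positive gains are necessary if all the other gains are equal, or if no gain is zero and all the positive gains are equal. In general, however, one half is not the limit. There is a constant $c>0$ such that, for every sufficiently large $N$, some choice of five gain values makes at least $(1/2+c)N$ gains negative and still gives balancing from almost every initial condition. The constant is small and is not computed. With three negative values, as in this construction, at least $N/8$ gains must be positive.

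## I. Introduction

### A. Prelude

A group of unit-speed agents is balanced when its velocity vectors add up to zero, so that its centroid is at rest. The standard steering law for this task turns every agent away from the mean velocity [1]. Jain and Ghose [2] give each agent its own gain and observe that the gains need not all be positive. Their Corollary 2.1 allows $\lfloor N/2\rfloor$ zero gains. For two agents they show that $K_1+K_2>0$ suffices. For three they report a simulation with one negative gain, and they leave the treatment of signed gains for $N>2$ open. This paper examines how far such relaxations can go.

### B. Motivations

An agent with negative gain turns toward the mean velocity, and agents of this kind tend to align with each other. If they form an aligned majority, the others cannot cancel their total velocity. It is therefore natural to expect that half of the gains must be positive. Raising the positive gains does not remove this obstacle, because every agent has the same speed. We show that a suitable spread of gains does remove it.

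### C. Literature Review

In the oscillator literature, agents with negative and positive gain in our convention are called conformists and contrarians. The closest work is that of Hong and Strogatz [3], [4], who use one gain value for each type. For identical frequencies they find incoherent states, traveling waves, and a state with two diametrically opposed factions. Stationary and traveling states for general distributions of gains are studied in [5], and suppression of synchrony by contrarians is simulated in [6]. Signed gains for synchronization, again with an analysis for two agents, appear in [7]. We know of no earlier proof of almost global balancing with a conformist majority.

We use the Watanabe–Strogatz structure of identical oscillators [8]. Lemma 2.1 records the part we need, and its "all but one" alternative is familiar from [9]. The isotropic case of the limit system in Section V is the equation of Abresch and Langer [10], whose first integral is used in the Appendix.

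### D. Contributions

Call a gain vector *balancing* if almost every initial condition leads to balance, and let $n_+$ be its number of positive gains.

- For every sufficiently large $N$, we construct a balancing gain vector with two positive and three negative values and $n_+\le(1/2-c)N$. Here $c>0$ is an absolute constant (Theorem 5.1).
- If the nonpositive gains of a balancing vector take $d$ distinct values, then $n_+\ge 2^{-d}N$ (Theorem 3.1).
- If a balancing vector has no zero gain, and no negative gain lies in magnitude strictly between two positive gains, then $n_+\ge N/2$ (Theorem 3.2). For $N\ge23$, this bound is attained up to an additive constant of three (Corollary 4.1).

### E. Organization

Section II sets up the problem. Section III proves the lower bounds. Section IV analyzes a group of agents with one large gain, and Section V gives the construction. Section VI concludes, and the Appendix treats an auxiliary limit system.

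## II. System Description and Problem Formulation

### A. System Model

Agent $k\in\{1,\dots,N\}$ has position $r_k\in\mathbb C$, heading $\theta_k$ and constant gain $K_k\in\mathbb R$. It obeys

$$\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=-\frac{K_k}{N}\sum_{j=1}^N\sin(\theta_j-\theta_k).\tag{1}$$

The centroid has velocity $p_\theta=\frac1N\sum_k e^{i\theta_k}=|p_\theta|e^{i\Psi}$. A common turn rate $\omega_0$ can be removed by rotating the frame, so we omit it.

### B. Notations

We write $\langle z_1,z_2\rangle=\mathrm{Re}(\bar z_1z_2)$ and $\phi_k=\theta_k-\Psi$. Each agent is given the same weight $\nu>0$, which is only a normalization. For a set $I$ of agents, let

$$m_I=\nu|I|,\qquad q_I=\nu\sum_{k\in I}e^{i\theta_k},$$

and let $\mathrm{avg}_I$ be the average over $I$. Put $\rho=\nu N|p_\theta|=\nu\sum_k\cos\phi_k$. For a function on a half-line, define

$$\|f\|=\limsup_{s\to\infty}|f(s)|,\qquad \overline f=\limsup_{T\to\infty}\frac1T\int_{s_*}^{s_*+T}f\,ds .$$

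### C. Background

Balanced states are equilibria, so $p_\theta(0)\ne0$ implies that $p_\theta$ never vanishes. We may then use the length $s=\int_0^t|p_\theta|\,dt$ of the centroid's path as time. With a prime for $d/ds$,

$$\theta_k'=K_k\sin\phi_k,\qquad \rho'=-\nu\sum_kK_k\sin^2\phi_k,\qquad \rho\Psi'=\frac\nu2\sum_kK_k\sin2\phi_k.\tag{2}$$

If the total length is finite, the headings and the centroid converge, and $p_\theta\to0$. We call a solution *drifting* if the total length is infinite and the initial headings are pairwise distinct.

A group *collapses onto* a function $\vartheta(s)$ if $\theta_k-\vartheta\to0\pmod{2\pi}$ for all of its agents except at most one.

**Lemma 2.1.** Let $I$ be a group of at least two agents with common gain $K$.

(a) For $j,k\in I$ with distinct headings,

$$\frac{d}{ds}\log|e^{i\theta_j}-e^{i\theta_k}|=\frac K2(\cos\phi_j+\cos\phi_k).\tag{3}$$

If $K>0$ and the solution is drifting, then $\overline{\mathrm{avg}_I\cos\phi_k}\le0$.

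(b) Let the solution be drifting and $K\neq0$. Suppose that $\vartheta'=K\sin(\vartheta-\Psi)$ and that $\mathrm{sgn}(K)\cos(\vartheta-\Psi)\le-1/3$ for large $s$. Then $I$ collapses onto $\vartheta$, and

$$\|\sin\phi_k\|\le7\|\sin(\vartheta-\Psi)\|\qquad\text{for every }k\in I.$$

*Proof.* Identity (3) follows from (2). Sum it over all pairs and use that the logarithms are bounded above. This gives the rest of (a).

For (b), let $\phi=\vartheta-\Psi$. Unless $\theta_k\equiv\vartheta$, the function $x=\cot((\theta_k-\vartheta)/2)$ satisfies

$$x'=(-K\cos\phi)\,x+K\sin\phi .$$

The coefficient of $x$ is eventually at least $|K|/3$. Hence either $|x|\to\infty$ or $\|x\|\le3\|\sin\phi\|$. Two distinct solutions separate exponentially, so the second alternative holds for at most one agent. For that agent, $|\sin\phi_k|\le|\sin\phi|+2|x|$. ∎

**Lemma 2.2.** Consider an equilibrium with $p_\theta\ne0$ and $\sigma_k=\cos\phi_k\in\{\pm1\}$ for all $k$. Linearize (2) there, modulo common rotations. A number $\lambda\notin\{K_1\sigma_1,\dots,K_N\sigma_N\}$ is an eigenvalue if and only if

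$$f(\lambda):=\nu\sum_k\frac{\sigma_k}{\lambda-K_k\sigma_k}=0.\tag{4}$$

*Proof.* Use the coordinates $\phi_k$, subject to $\sum_k\sin\phi_k=0$. Their deviations satisfy $\sum_k\sigma_kx_k=0$ and $x_k'=K_k\sigma_kx_k-\omega$, where $\omega$ is the unique number that preserves the constraint. An eigenvector must be proportional to $(1/(\lambda-K_k\sigma_k))_k$. This vector is an eigenvector exactly when it satisfies the constraint. ∎

We also use a standard consequence of the center-stable manifold theorem [11, Theorem III.7]. If an equilibrium of a smooth flow has an eigenvalue with positive real part, the points converging to it form a null set.

### D. Problem Description

A gain vector is *balancing* if $p_\theta(t)\to0$ for Lebesgue almost every $\boldsymbol\theta(0)\in\mathbb T^N$. We want to know how small $n_+$ can be for such a vector.

## III. Lower Bounds on the Number of Positive Gains

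### A. Few Nonpositive Values

**Theorem 3.1.** If the nonpositive gains of a balancing vector take $d$ distinct values, then $n_+\ge2^{-d}N$.

*Proof.* Group these agents by gain, with group sizes $n_1\ge\dots\ge n_d$. Put $T_j=n_++\sum_{l>j}n_l$. If $n_j\le T_j$ for all $j$, then $T_{j-1}\le2T_j$, and so $N=T_0\le2^dn_+$.

Suppose instead that $n_j>T_j$ for some $j$. Choose $\delta\in(0,\pi/8)$ with $n_j\cos2\delta>T_j$, and let $H$ be the union of the first $j$ groups. Start all agents of $H$ in an arc of length less than $\delta$.

As long as $H$ lies in an arc of length at most $\pi/2$ and each of its groups has diameter at most $\delta$, every $k\in H$ satisfies

$$N|p_\theta|\cos\phi_k=\sum_l\cos(\theta_l-\theta_k)\ge n_j\cos\delta-T_j>0.\tag{5}$$

By (3), the diameters of these groups do not increase. When the arc spanned by $H$ has length in $[\pi/2-\delta,\pi/2]$, its leading agent $k$ satisfies

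$$\sum_l\sin(\theta_l-\theta_k)\le-n_j\cos2\delta+T_j<0,$$

and hence $\dot\theta_k\le0$. Likewise the trailing agent has $\dot\theta\ge0$. The arc therefore never reaches length $\pi/2$. Thus (5) holds forever on an open set of initial conditions, and the vector is not balancing. ∎

### B. Consecutive Positive Gains

**Lemma 3.1.** Every balancing vector satisfies $\sum_kK_k\ge0$.

*Proof.* The heading dynamics in (1) has divergence $\sum_kK_k(|p_\theta|\cos\phi_k-1/N)$. If $\sum_kK_k<0$, the Jacobian determinant of the flow tends to infinity along every solution with $p_\theta\to0$. Its integral over $\mathbb T^N$ is constant. By Fatou's lemma, these solutions form a null set. ∎

**Theorem 3.2.** Suppose that a balancing vector has no zero gain, and that no negative gain has magnitude strictly between two positive gains. Then $n_+\ge N/2$.

*Proof.* Assume that $n_+<N/2$. By Lemma 3.1, $n_+\ge1$. Let $a_k=|K_k|$ and $\sigma_k=-\mathrm{sgn}K_k$, so that $\sum_k\sigma_k>0$. Let $a_-$ and $a_+$ be the smallest and largest positive gains, and put $P(x)=(x-a_-)(x-a_+)$. The hypothesis says that $\sigma_kP(a_k)\ge0$ for all $k$.

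Consider the equilibrium with $\cos\phi_k=\sigma_k$. Suppose that it has an eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda\ge0$. By Lemma 2.2, $\sum_k\sigma_k/(\lambda+a_k)=0$.

*Case 1: $\lambda$ is real.* Put $w_k=\sigma_k/(\lambda+a_k)$. Then $\sum w_k=0$ and $\sum w_ka_k=\sum\sigma_k$. Hence

$$\sum_k\sigma_ka_k=\sum_kw_kP(a_k)+(a_-+a_++\lambda)\sum_k\sigma_k>0.$$

*Case 2: $\lambda$ is not real.* Put $w_k=\sigma_k/|\lambda+a_k|^2$. Then $\sum w_k=\sum w_ka_k=0$. Dividing the polynomials $|\lambda+x|^2$ and $x|\lambda+x|^2$ by $P$ gives

$$\sum_kw_kP(a_k)=\sum_k\sigma_k>0,\qquad \sum_k\sigma_ka_k=\sum_kw_kP(a_k)(a_k+a_-+a_++2\mathrm{Re}\,\lambda)>0 .$$

In both cases $\sum K_k=-\sum\sigma_ka_k<0$, contrary to Lemma 3.1. The equilibrium is therefore asymptotically stable modulo rotations. It is unbalanced, which is a contradiction. ∎

**Example 3.1.** The vector $(K,K,-1,-1,-1)$ is not balancing for any $K>0$. Thus the two-agent criterion of a positive sum does not extend to general $N$.

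## IV. A Group With One Large Gain

Let $C$ be a group with common gain $K_C>0$. Put $\Gamma=\sum_{k\notin C}|K_k|$ and, along a drifting solution,

$$\alpha=\max_{k\notin C}\|\sin\phi_k\|\le1 .$$

**Lemma 4.1.** Let $|C|\ge13$ be odd, and fix $N$ and the gains outside $C$. For all sufficiently large $K_C$, every drifting solution has the following properties.

- The group $C$ collapses onto the heading of one of its agents $j$.
- For large $s$, $|\phi_j-\pi|<\pi/4$.
- For every $k\in C$, $\|\sin\phi_k\|\le7\Gamma\alpha/K_C$.

*Proof.* Take $\nu=1$ and $y_C=\sum_C\sin^2\phi_k$. Since $\rho$ is bounded and $\rho'\le\Gamma-K_Cy_C$, we have $\overline{y_C}\le\Gamma/K_C$. By Lemma 2.1(a), for large $K_C$ there is a time at which

$$\sqrt{K_C}\,y_C+\sum_C\cos\phi_k\le\tfrac12 .$$

At that time every $\phi_k$ with $k\in C$ is within $O_N(K_C^{-1/4})$ of $0$ or $\pi$. Since $|C|$ is odd, those near $\pi$ form a strict majority $C_0$ of $C$.

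Fix $j\in C_0$ and let $x=\phi_j-\pi$. While $|x|\le\pi/4$, (3) keeps $C_0$ within $O_N(K_C^{-1/4})$ of $\theta_j$. By (2),

$$\rho x'=-\rho K_C\sin x-\frac{K_C}2\sum_C\sin2\phi_k-\frac12\sum_{k\notin C}K_k\sin2\phi_k.\tag{6}$$

At $x=\pi/4$ the right side is at most $-K_C/4+\Gamma<0$. The situation at $x=-\pi/4$ is symmetric. Hence $|x|<\pi/4$ from then on, and Lemma 2.1(b) applies with $\vartheta=\theta_j$.

Let $\alpha_0=\|\sin x\|$. Up to a term tending to zero as $s\to\infty$, (6) now gives

$$\rho x'\,\mathrm{sgn}\,x\le-\frac{12}{\sqrt2}K_C|\sin x|+7K_C\alpha_0+\Gamma\alpha .$$

Since $0<\rho\le N$, it follows that $(12/\sqrt2-7)\alpha_0\le\Gamma\alpha/K_C$. Thus $\alpha_0\le\Gamma\alpha/K_C$, and Lemma 2.1(b) finishes the proof. ∎

**Corollary 4.1.** Let $N\ge23$, and let $|C|\le N/2+3$ be the smallest odd integer that is at least $(N+3)/2$. Whatever the other gains are, all sufficiently large $K_C$ give balancing from every initial condition with distinct headings.

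*Proof.* Take $\nu=1$. A drifting solution would eventually satisfy $\rho\le N-2|C|+2+O_N(\Gamma^2/K_C^2)<0$. ∎

## V. Balanced Formation With a Majority of Negative Gains

### A. Choice of the Gains

**Assumption 5.1.** Fix a small $\varepsilon>0$. The agents are divided into five groups, with $\nu\le\varepsilon^2$ and with $|C|\ge13$ odd. The weight $m_I$ of each group is within $\varepsilon^2$ of its nominal value below.

| Group | Nominal weight | Gain |
|---|---|---|
| $Z$ | $\varepsilon^{-2}-17\varepsilon$ | $-\varepsilon^{6}$ |
| $B$ | $\varepsilon^{-2}$ | $b=1/m_B$ |
| $L$ | $20\varepsilon$ | $-1/2$ |
| $A$ | $\varepsilon^{-6}$ | $-m_A$ |
| $C$ | $\varepsilon^{-6}+\varepsilon$ | $K_C$ |

The gain $K_C$ is so large that Lemma 4.1 applies and $\Gamma/K_C\le\varepsilon^{20}$.

Such a division exists for every $N\ge N_0(\varepsilon)$: let $\nu$ be the total nominal weight divided by $N$, and round. The negative groups outweigh the positive ones by $2\varepsilon+O(\varepsilon^2)$.

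**Remark 5.1.** The following picture guides the proof but is not used in it. Groups $A$ and $C$ nearly cancel, and their remaining effect is to make the centroid turn with a lag. Groups $Z$ and $B$ also nearly cancel, and they act as a spring. Together these groups make the centroid weave with growing amplitude until its speed reaches zero. The centroid might instead settle on a circle. Group $L$ prevents this. It supplies the negative majority in straight motion, but it is too slow to follow the circle.

In the rest of this section we consider a drifting solution, with these conventions.

- Constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero with $\varepsilon$. Both are uniform in $N$, $K_C$ and the solution.
- Estimates hold for all $s$ beyond a threshold that may depend on the solution.
- Error terms containing $\alpha$, or the quantity $\Delta$ introduced later, are measured in $\|\cdot\|$.

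### B. Elimination of the Fast Groups

Let $S=Z\cup B\cup L$, so that $m_S=O(\varepsilon^{-2})$. Write

$$Q=q_S+q_A=|Q|e^{i\psi},\qquad \tau=e^{i\psi},\qquad \tilde\phi_k=\theta_k-\psi .$$

**Lemma 5.1.** We have

$$\Psi-\psi=O(\varepsilon^{20}\alpha),\qquad \langle q_S,\tau\rangle\ge\varepsilon/2,\qquad \psi'=\langle q_S,i\tau\rangle+O(\varepsilon^2\alpha).\tag{7}$$

Moreover, $A$ collapses onto a heading within $O(\varepsilon^4)$ of $\Psi$, and $\max_A\|\sin\phi_k\|=O(\varepsilon^4\alpha)$.

*Proof.* We have $Qe^{-i\Psi}=\rho-q_Ce^{-i\Psi}$. By Lemma 4.1 and $\rho>0$, its real part is at least $m_C-3\varepsilon^2\ge m_A+\varepsilon/2$. Its imaginary part is $O(m_C\varepsilon^{20}\alpha)$. This proves the first estimate.

The identity $|Q|=\langle q_S,\tau\rangle+\nu\sum_A\cos\tilde\phi_k$ gives the second estimate. It also gives

$$m_A\le|Q|\le m_A+m_S,\qquad \nu\sum_A(1-\cos\tilde\phi_k)\le m_S.\tag{8}$$

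Differentiating $Q$ yields $|Q|\psi'=\nu\sum_{k\notin C}K_k\sin\phi_k\cos\tilde\phi_k$. Here $\nu\sum_S|K_k|\le2$ and $\nu\sum_A\sin\tilde\phi_k=-\langle q_S,i\tau\rangle$. Therefore

$$|Q|\psi'=m_A\langle q_S,i\tau\rangle+m_A\nu\sum_A\sin\tilde\phi_k\,(1-\cos\tilde\phi_k)+O(\alpha).\tag{9}$$

By (8), $\psi'=O(\varepsilon^{-2}\alpha)$.

Let $\vartheta$ solve $\vartheta'=-m_A\sin(\vartheta-\Psi)$ and agree with $\psi$ at a late time. The bound on $\psi'$ keeps $\vartheta-\psi$ small and gives $\|\vartheta-\psi\|=O(\varepsilon^4\alpha)$. Lemma 2.1(b) now proves the claims about $A$.

After division by $|Q|$, the middle term of (9) is $O(m_S\varepsilon^4\alpha)=O(\varepsilon^2\alpha)$. Since $m_A/|Q|=1+O(\varepsilon^4)$ and $\langle q_S,i\tau\rangle=O(\varepsilon^{-2}\alpha)$, the third estimate follows. ∎

### C. Collapse of Group B

Let $w=q_Z+q_B$. Let $G$ be the average over $k\in B$ of the orthogonal projection of the plane onto $\mathbb R\,ie^{i\theta_k}$. It is positive semidefinite with trace one, and it equals $I/2$ exactly when $\mathrm{avg}_Be^{2i\theta_k}=0$. Define

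$$E=\langle w,\tau\rangle,\qquad F=\langle w,i\tau\rangle,$$

$$y=\langle G\tau,\tau\rangle=\mathrm{avg}_B\sin^2\tilde\phi_k,\qquad g=\langle G\tau,i\tau\rangle=-\tfrac12\mathrm{avg}_B\sin2\tilde\phi_k .$$

By (2), $q_B'=-Ge^{i\Psi}$. Hence (7) gives

$$w'=-G\tau+O(\varepsilon^4),\qquad \psi'=F+O(\varepsilon),\qquad G'=O(\varepsilon^2),\qquad E\ge-20\varepsilon.\tag{10}$$

Since $|w|=O(\varepsilon^{-2})$ and $y'=2g\psi'+O(\varepsilon^2)$, we obtain

$$E'=F\psi'-y+O(\varepsilon^4),\qquad (|w|^2+y)'=-2Ey+O(\varepsilon).\tag{11}$$

When $|w|$ exceeds an absolute constant, we also have

$$F=O(\varepsilon+1/|w|),\qquad \tau-w/|w|=O(1/|w|).\tag{12}$$

Indeed, $\beta=\psi-\arg w$ satisfies $|\beta|\le2$ and $\beta'=-|w|\sin\beta+O(\varepsilon+1/|w|)$. Integrate over the preceding unit interval, on which $|w|$ changes by at most 2. This gives $|\beta|\le2e^{-|w|/4}+O(\varepsilon/|w|+1/|w|^2)$, which implies (12).

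We shall repeatedly pass to a limit. Take a sequence $\varepsilon\to0$, with drifting solutions and sufficiently late times at which $|w|$ is bounded. Shift these times to zero. By (10) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $\mathbb R$ to a solution of

$$w'=-G\tau,\qquad \psi'=F,\qquad G\text{ constant},\qquad E\ge0.\tag{13}$$

We call it a *limit solution*. Lemma A.1 in the Appendix describes the solutions of (13).

**Lemma 5.2.** For each $\eta>0$ there is $c_\eta>0$ such that, for small $\varepsilon$ and large $s$,

$$\lambda_{\min}(G)\ge\eta\quad\Longrightarrow\quad|w|>c_\eta\varepsilon^{-2}.$$

In particular, every limit solution has $\det G=0$.

*Proof. Step 1: bounded $w$.* Fix $R\ge2$ and $\eta\le1/4$. By Lemma A.1(a) and passage to the limit, at late times with $|w|\le R$ and $\lambda_{\min}(G)\ge\eta$ we have

$$G=I/2+o(1),\qquad E=o(1),\qquad |F|=1/\sqrt2+o(1).\tag{14}$$

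These estimates place the state strictly inside the region $|w|\le R$, $\lambda_{\min}(G)\ge\eta$. By continuity, if that region is visited at a sufficiently late time, then (14) holds from then on.

In that event, (10) gives $\frac12\langle G^{-1}w,w\rangle'=-E+O(\varepsilon^2)$, so $\overline E=O(\varepsilon^2)$. Also $\psi'=\kappa+o(1)$ for a fixed $\kappa=\pm1/\sqrt2$. For $k\in L$ we have $\tilde\phi_k'=-\kappa-\frac12\sin\tilde\phi_k+o(1)$, and so

$$\frac{d}{ds}\log\left|\kappa+\tfrac12\sin\tilde\phi_k\right|=-\tfrac12\cos\tilde\phi_k+o(1).$$

The logarithm is bounded because $|\kappa|>1/2$. Hence $\overline{\langle q_L,\tau\rangle}=o(1)\varepsilon$. This gives $\overline{\langle q_S,\tau\rangle}\le o(1)\varepsilon$, which contradicts (7). The region is therefore not visited at late times.

*Step 2: large $w$.* Suppose that $\lambda_{\min}(G)\ge\eta$ at a late time. By (10), $\lambda_{\min}(G)\ge\eta/2$ on a following interval of length $c_1\eta\varepsilon^{-2}$, where $c_1>0$ is absolute. On that interval, (10) and (12) give $|w|'\le-\eta/4$ whenever $|w|$ exceeds a constant $R(\eta)$. If initially $|w|\le c_1\eta^2\varepsilon^{-2}/4$, the solution enters a region excluded in Step 1. ∎

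**Lemma 5.3.** The group $B$ collapses onto the heading of one of its agents $j$. Put

$$u=-e^{i\theta_j},\qquad \chi=\psi-\arg u,\qquad w=(X+iY)u .$$

Then $w=o(1)$, $\chi=o(1)$ and $X\le-17\varepsilon+O(\varepsilon^2)$.

*Proof. Step 1: a nearly collinear instant.* The functions differentiated in (11) are bounded along the solution. Using $E\ge-20\varepsilon$ and $F\psi'\ge F^2/2-O(\varepsilon^2)$, we get

$$\overline{|E|y}=O(\varepsilon),\qquad \overline{F^2}\le2\overline y+O(\varepsilon^2)\le3.\tag{15}$$

We claim that $\overline y=o(1)$. Otherwise $\overline y\ge\eta>0$ along a sequence $\varepsilon\to0$. The function

$$D(s)=\frac{\eta}{12}F^2+\varepsilon^{-1/2}\Big(|E|y+\int_s^{s+1}|E|y\Big)$$

satisfies $\overline D\le\eta/4+o(1)$. So there are arbitrarily late times with $y-D\ge\eta/2$. At these times $y\ge\eta/2$ and $D\le1$, so $w$ is bounded. The resulting limit solution has $y(0)>0$ and $Ey=0$ on $[0,1]$. This contradicts Lemmas 5.2 and A.1(b).

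Thus $\overline{y+F^2}\le\delta^2$ for some positive $\delta=o(1)$. By Lemma 2.1(a), there are arbitrarily late times $s_0$ with

$$\mathrm{avg}_B\cos\phi_k+(y+F^2)/\delta\le2\delta .$$

At such a time, $y$ and $F$ are $o(1)$ and $\mathrm{avg}_B\cos\phi_k\le o(1)$. Hence some $B_0\subset B$ with $|B_0|\ge(\frac12-o(1))|B|$ has $\phi_k=\pi+o(1)$ for all its agents. Choose $j\in B_0$.

*Step 2: trapping.* Let $v=w+\tau$ and

$$\xi=\arg v-\arg u=\chi+\arctan\frac{F}{1+E}.$$

Both $\chi$ and $\xi$ are $o(1)$ at $s_0$. Let $s_1$ be the first later time at which $|\chi|=\pi/3$ or $|\xi|=\pi/4$. By (3), the group $B_0$ stays within $o(1)$ of $\theta_j$ on $[s_0,s_1]$. Suppose that $s_1<\infty$ along a sequence $\varepsilon\to0$. After passing to a subsequence, there are two cases.

*Case 1: $|w(s_1)|$ is bounded.* Take the limit solution centered at $s_1$. In the limit $u$ is constant. Since $\det G=0$ and $B_0$ contributes at least half of the projection onto $\mathbb R\,iu$, the kernel of $G$ is $\mathbb Ru$.

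If $s_1-s_0$ is bounded, the limit solution has $y=F=0$ at some time, so it is an equilibrium. Otherwise $|\langle v,iu\rangle|\le\langle v,u\rangle$ on $(-\infty,0]$, while $\langle w,u\rangle$ is constant. Then $w$ is bounded in the past, and Lemma A.1(c) again gives an equilibrium with $y=F=0$.

In either event $\tau=\pm u$. Since $|\chi|\le\pi/3$, we get $\chi=\xi=0$ at time zero. This contradicts the definition of $s_1$.

*Case 2: $|w(s_1)|\to\infty$.* At $s_1$, (12) shows that $F$, $\psi'$ and $\xi-\chi$ are $o(1)$. By symmetry we may assume that $\xi=\pi/4$ and $\xi'\ge0$ there. We have $v'=-G\tau+o(1)$, $v/|v|=\tau+o(1)$ and $(\arg u)'=b\sin\phi_j$. Hence

$$0\le|v|\xi'=-g-b|v|/\sqrt2+o(1).\tag{16}$$

On $B_0$ we have $\sin2\tilde\phi_k=-1+o(1)$. Therefore

$$2g=\Big(\frac{2|B_0|}{|B|}-1\Big)+\frac1{|B|}\sum_{B\setminus B_0}(1-\sin2\tilde\phi_k)+o(1).\tag{17}$$

Each of the two main terms in (17) is at least $-o(1)$. By (16), both are $o(1)$, and $b|v|=o(1)$. Thus half of $B$ has $e^{2i\tilde\phi_k}$ close to $-i$, and the other half has it close to $i$ on average. So $G=I/2+o(1)$ while $|w|=o(1)\varepsilon^{-2}$, contrary to Lemma 5.2.

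*Step 3: conclusion.* For small $\varepsilon$ we have shown that $|\chi|<\pi/3$ and $|\xi|<\pi/4$ for all $s\ge s_0$. By Lemma 2.1(b), $B$ collapses onto $\theta_j$. Hence $q_B=-m_Bu+O(\nu)$, and

$$X\le m_Z-m_B+O(\nu)=-17\varepsilon+O(\varepsilon^2).$$

The bound on $\xi$ reads $|Y+\sin\chi|\le X+\cos\chi$, so $|w|\le3$. Every limit solution is therefore bounded. By Lemmas 5.2 and A.1(c), it is an equilibrium with $\tau=u$ and $w=Eu$. There $0\le E=X\le0$, so $w=0$. This proves that $w$ and $\chi$ are $o(1)$. ∎

### D. Convergence to an Unstable Equilibrium

**Lemma 5.4.** For small $\varepsilon$, every $\phi_k$ converges to $0$ or $\pi$ modulo $2\pi$. With at most one exception in each group, the limit is $0$ in $Z,L,A$ and $\pi$ in $B,C$.

*Proof. Step 1: the remaining groups collapse.* We now have $\psi'=o(1)$. Let $\vartheta_L$ solve the heading equation of $L$ and agree with $\psi$ at a late time. Then $\zeta=\vartheta_L-\psi$ satisfies $\zeta'=-\frac12\sin\zeta+o(1)$, so $\zeta=o(1)$. By Lemma 2.1(b), $L$ collapses onto $\vartheta_L$.

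Next, $q_Z=w-q_B=m_Bu+o(1)$. Hence $\arg q_Z-\Psi=o(1)$ and $\mathrm{avg}_Z|\sin\phi_k|=o(1)$. The latter gives $(\arg q_Z)'=o(1)\varepsilon^6$. Let $\vartheta_Z$ solve the heading equation of $Z$ and agree with $\arg q_Z$ at a late time. Their difference $x$ obeys $x'=-\varepsilon^6(\sin x+o(1))$ and so stays $o(1)$. Thus $Z$ collapses onto $\vartheta_Z$.

*Step 2: the errors are proportional to the amplitude.* Let

$$\Delta=\|\chi\|+\|Y\|+\|\zeta\|=o(1).$$

By Lemma 2.1(b) and (7), $\|\sin\phi_k\|=O(\Delta+\varepsilon^2\alpha)$ on $B\cup L$.

Now use $Y=\nu\sum_{Z\cup B}\sin(\theta_k-\arg u)$. The exceptional agents contribute $O(\nu(\alpha+\Delta))$. The other agents of $B$ contribute zero in the limit. It follows that $\|\sin(\vartheta_Z-\arg u)\|=O(\varepsilon^2(\Delta+\alpha))$. So the bound $O(\Delta+\varepsilon^2\alpha)$ also holds on $Z$. Lemma 5.1 covers $A$, and we conclude that $\alpha=O(\Delta)$.

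We have $F=Y\cos\chi-X\sin\chi$, $(\arg u)'=O(\varepsilon^2\Delta)$ and $q_Z'=O(\varepsilon^4\Delta)$. With (7) and the collapse of $B$ and $L$, this gives

$$\begin{aligned}\chi'&=Y\cos\chi-X\sin\chi+20\varepsilon\sin\zeta+O(\varepsilon^2\Delta),\\ Y'&=-\sin\chi+O(\varepsilon^2\Delta),\\ \zeta'&=-\tfrac12\zeta-Y+o(1)\Delta .\end{aligned}\tag{18}$$

In particular, $\chi'=Y+o(1)\Delta$ and $Y'=-\chi+o(1)\Delta$.

*Step 3: the amplitude is zero.* Suppose that $\Delta>0$. The function $h=\zeta+\frac45\chi+\frac25Y$ satisfies $h'=-h/2+o(1)\Delta$. Thus

$$\zeta=-\tfrac45\chi-\tfrac25Y+o(1)\Delta.\tag{19}$$

Let $J=Y^2/2-\log\cos\chi$. By (18),

$$J'=-X\sin\chi\tan\chi+20\varepsilon\sin\zeta\tan\chi+O(\varepsilon^2\Delta^2).$$

Using $-X\ge17\varepsilon-O(\varepsilon^2)$ and (19), we find

$$J'\ge\varepsilon\big(17\chi^2+20\chi\zeta-o(1)\Delta^2\big)\ge\varepsilon\big(\chi^2-8\chi Y-o(1)\Delta^2\big).$$

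Consequently $V=J+\varepsilon(4\chi^2+\frac12\chi Y)$ satisfies

$$V=(\tfrac12+o(1))(\chi^2+Y^2),\qquad V'\ge\varepsilon\big(\tfrac12\chi^2+\tfrac12Y^2-o(1)\Delta^2\big).$$

By (19), $\Delta^2=O(\|V\|)$. Hence $\|V\|>0$, and eventually $V'\ge\varepsilon(V/2-\|V\|/8)$. Starting from a late time with $V\ge\|V\|/2$, the function $V$ grows without bound. This is impossible.

So $\Delta=\alpha=0$. By Lemma 4.1, $\sin\phi_k\to0$ also holds on $C$. The collapses established above identify the limits. ∎

**Theorem 5.1.** There are constants $c>0$ and $N_0$ with the following property. For every $N\ge N_0$, there is a gain vector with two positive and three negative values, and with at least $(1/2+c)N$ negative entries, that is balancing. Moreover, for almost every initial condition, the headings converge and the centroid comes to rest after a path of finite length.

*Proof.* Fix a sufficiently small $\varepsilon$ and choose the gains as in Assumption 5.1. The negative groups outweigh the positive ones by at least $\varepsilon$, and the total weight is at most $3\varepsilon^{-6}$. So we can take $c=\varepsilon^7/6$.

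By Lemma 5.4, the phase differences of a drifting solution converge to one of finitely many collinear equilibria. Each has $\rho=2\varepsilon+O(\varepsilon^2)>0$. We evaluate (4) at any of them, on the disc $|\lambda-i|\le1/2$.

All poles of $f$ are real, so the exceptional agents change $f$ by $O(\nu)$. Thus

$$\begin{aligned}f(\lambda)&=\frac{m_Z}{\lambda+\varepsilon^6}-\frac{m_B}{\lambda+b}+\frac{m_L}{\lambda+\frac12}+\frac{m_A}{\lambda+m_A}-\frac{m_C}{\lambda+K_C}+O(\varepsilon^2)\\&=1+\frac1{\lambda^2}+\varepsilon\Big(\frac{20}{\lambda+\frac12}-\frac{17}{\lambda}\Big)+O(\varepsilon^2).\end{aligned}$$

The function $1+\lambda^{-2}$ has a simple zero at $i$, with derivative $-2i$. The bracket equals $8+i$ at $\lambda=i$. By Rouché's theorem and Taylor expansion, $f$ has a zero

$$\lambda=i+\varepsilon\left(\tfrac12-4i\right)+O(\varepsilon^2),$$

whose real part is positive. By Lemma 2.2 and the center-stable manifold theorem, the initial conditions of drifting solutions form a null set. Initial conditions with coinciding headings also form a null set. Every other solution has a centroid path of finite length, which gives all the assertions. ∎

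**Remark 5.2.** The construction uses the smallest possible number of positive values. By Theorem 3.2, a single positive value cannot balance a negative majority when no gain is zero. The largest gain $K_C$ depends on $N$, and the proof uses exact equality of the gains within each group.

## VI. Conclusions

Half of the gains must be positive when the remaining gains are all equal, or when the gains are nonzero and the positive ones are consecutive in magnitude. Once negative and positive gains are interleaved, a minority of the agents can balance the whole group from almost every initial condition, for all large $N$. The opposing majority can exceed one half by a fixed fraction of $N$.

For gain vectors with three negative values and no zero gain, the least possible fraction of positive gains lies between $1/8$ and $1/2-c$ for all large $N$. We have not determined this fraction, and our argument gives no useful numerical value of $c$. We also do not know whether the fraction can tend to zero when the number of distinct gains is unrestricted.

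## VII. Appendix

**Lemma A.1.** Let $(w,\tau)$ solve (13) on $\mathbb R$, where $G$ is positive semidefinite with trace one.

(a) If $\det G>0$, then $G=I/2$, $E\equiv0$ and $F\equiv\pm1/\sqrt2$.

(b) If $\det G=0$ and $Ey=0$ on an interval, then the solution is an equilibrium with $y=F=0$.

(c) If $\det G=0$ and $w$ is bounded on $(-\infty,0]$, the same conclusion holds.

*Proof.* For (13) we have

$$E'=F^2-y,\qquad F'=-EF-g,\qquad y'=2gF,\qquad (|w|^2+y)'=-2Ey .$$

Suppose that $E=0$ and $y>0$ on an interval. Then $F^2=y$, and differentiating gives $F'=g$. Also $F'=-g$, so $g=0$ and $F$ is a nonzero constant. Thus $\tau$ sweeps an arc of eigenvectors of $G$. This forces $G=I/2$ and $F^2=1/2$.

(a) Since $\frac12\langle G^{-1}w,w\rangle'=-E\le0$, the forward orbit is bounded, and $E=0$ on its limit set. By the preceding paragraph, $G=I/2$, and $|F|=|w|=1/\sqrt2$ on that set. For $G=I/2$, the quantity $F\exp(-|w|^2)$ is constant. Its modulus takes its largest possible value exactly when $|F|=|w|=1/\sqrt2$. Hence these equalities hold at all times.

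(b) If $y>0$ somewhere on the interval, the first paragraph gives $G=I/2$, which is impossible. So $y=0$ there. Then $\tau$ is a constant vector in $\ker G$, and $F=\psi'=0$. This state is an equilibrium.

(c) Let $u$ be a unit vector in $\ker G$. Then $\langle w,u\rangle$ is constant, so $W=\langle w,iu\rangle^2+y$ satisfies $W'=-2Ey\le0$. The backward limit set is nonempty, and $W$ is constant on it. By (b), it consists of equilibria with $y=F=0$, at which $W=0$. Since $W$ is nonnegative and nonincreasing, $W\equiv0$. Thus $y\equiv0$, and (b) applies. ∎
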